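# A SHORT CONVERGENCE PROOF FOR THE FIXED-POINT PROXIMITY ALGORITHM IN INFIMAL CONVOLUTION SPECT RECONSTRUCTION

Claude

*Autonomous unpublished manuscript*

**Abstract**

This paper gives a short, self-contained proof of the convergence theorem of Wu, Li, Zeng, Xu and Krol for their fixed-point proximity algorithm in SPECT reconstruction, with one necessary correction. As in their theorem, the preconditioners are positive definite and are frozen after finitely many steps. The proof sums a single inequality and passes to a subsequence. It needs no dual solution in advance, no subdifferential calculus, no Baillon–Haddad theorem and no theory of nonexpansive operators. The correction concerns the published step-size bound, in which the norm of the forward matrix should be squared. We prove the corrected theorem for every forward matrix, and the theorem as printed whenever that norm is at most 4. For each larger value of the norm, we give a counterexample to the printed statement.

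*Mathematics subject classification:* 65K10, 90C25, 68U10.

*Key words:* SPECT, Infimal Convolution Regularization, Fixed-point Proximity Algorithm, Convergence.

## 1. Introduction

Our aim is to prove, by elementary means, the convergence of the algorithm proposed by Wu, Li, Zeng, Xu and Krol [15] for single photon emission computerized tomography (SPECT).

In SPECT, the distribution of a radiotracer is estimated from photon counts that carry Poisson noise. Total variation regularization suppresses this noise but turns smooth regions into staircases. The remedy adopted in [15] is the infimal convolution of first- and second-order total variations (ICTV), due to Chambolle and Lions [2]. The resulting model is solved there by a fixed-point proximity algorithm with the EM preconditioner of [9]. The main result, [15, Theorem 5.2], asserts that the iterates converge to a solution under explicit bounds on the step sizes.

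Once its preconditioner is frozen, the algorithm is an instance of the primal-dual method of Condat [5] and Vũ [14]. The usual analysis regards that method as a forward-backward iteration in the metric of He and Yuan [8] and applies the Krasnosel'skiĭ–Mann theorem. See [6] for a survey and [10] for a related algorithm in emission tomography. The shortest direct route known to us is the descent estimate in Dai and Yan [7, Section 5.1.2], followed by Opial's argument [13].

For the ICTV model, both routes need three preparations. A saddle point must be obtained from a duality theorem or from subdifferential calculus. The Poisson term must be extended to a smooth function on the whole space, as in [4]. Its gradient must then be shown to be cocoercive, which is the Baillon–Haddad theorem. The function-value argument of Chambolle and Pock [3] avoids cocoercivity, but it halves the admissible primal step and still uses a saddle point for convergence of the iterates.

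The first task of this paper is to remove all three preparations. Two observations suffice.

- The dual iterates lie in a compact set. We may therefore sum the basic estimate first and choose its dual test point afterwards. A primal minimizer is then enough to bound the iterates, and a dual solution appears as a cluster point.
- A difference of two Poisson gradients is an explicit positive semi-definite matrix applied to the difference of the points. One polarization identity, used only at feasible points, then replaces both the extension and the Baillon–Haddad theorem.

These devices have precedents. Choosing a test point after summation is the standard way to bound an ergodic gap [3, 12]. Treating cocoercivity through the Hessian is classical for twice differentiable functions; see [1]. Malitsky [11] studied the primal-dual method without a saddle point for linear constraints, by a different argument whose conclusion in that case concerns averaged iterates. The metric and the final monotonicity step below are those of [8, 13]. Our contribution is the shorter proof obtained by combining these ideas. The corrected theorem itself can also be deduced from [5, 14] after the preparations above.

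The second task is to settle the constant in the theorem. The step-size bound of [15] contains the norm $\|AC\|$ of the forward matrix, where the Lipschitz estimate behind it requires $\|AC\|^2$. For positive definite preconditioners, we prove the theorem with the square restored, and we prove it exactly as printed when $\|AC\|\le4$. For every value $\|AC\|>4$, we show that the printed statement has a counterexample.

The paper has six sections. Section 2 states the model and shows that it has a solution. Section 3 writes the algorithm in terms of projections. Section 4 contains the convergence proof. Section 5 gives the counterexample, which that proof does not use, and Section 6 concludes.

## 2. Mathematical Model of SPECT

Throughout, $\|\cdot\|$ is the Euclidean or spectral norm, and $\|x\|_T^2:=\langle x,Tx\rangle$ for a positive definite symmetric matrix $T$. The vector of ones is $\mathbf 1$. Quotients of vectors, and sums of a vector and a scalar, are taken componentwise.

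The data are a nonnegative matrix $A\in\mathbb R^{p\times d}$ with no zero column, a vector of counts $g\in\mathbb R^p_+$, and a background level $\gamma>0$. The unknown is $u=(u_1,u_2)\in\mathbb R^d\times\mathbb R^d$, and the image is $Cu:=u_1+u_2$. Put $H:=AC$ and

$$K:=\{u: Cu\ge0\},\qquad \Psi(u):=\sum_{j=1}^p\Big((Hu)_j-g_j\ln\big((Hu)_j+\gamma\big)\Big).$$

The function $\Psi$ is convex and smooth near the closed convex set $K$, with

$$\nabla\Psi(u)=H^\top\Big(\mathbf 1-\frac{g}{Hu+\gamma}\Big). \tag{2.1}$$

Let $B_1\in\mathbb R^{3d\times d}$ and $B_2\in\mathbb R^{9d\times d}$ be the first- and second-order difference matrices of [15], and let $B:=\operatorname{diag}(B_1,B_2)$. Their entries play no role in the convergence proof. Section 5 uses only that $B_i\mathbf 1=0$.

The coordinates of $\mathbb R^{3d}\times\mathbb R^{9d}$ are grouped by voxel into $d$ blocks of length 3 and weight $\lambda_1>0$, and $d$ blocks of length 9 and weight $\lambda_2>0$. The norm $\Phi(z)$ is the weighted sum of the Euclidean norms of the blocks of $z$. Let $D$ be the compact convex set of vectors in which each block has norm at most its weight. By the Cauchy–Schwarz inequality,

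$$\Phi(z)=\max_{b\in D}\langle b,z\rangle. \tag{2.2}$$

The ICTV model is

$$\min\{J(u):u\in K\},\qquad J(u):=\Psi(u)+\Phi(Bu). \tag{2.3}$$

The objective is not coercive, since it is constant along $(t\mathbf 1,-t\mathbf 1)$. We therefore verify directly that a solution exists.

**Lemma 2.1.** *Model (2.3) has a solution $u^*$, and*

$$\langle\nabla\Psi(u^*),u-u^*\rangle+\Phi(Bu)-\Phi(Bu^*)\ge0\quad\text{for all }u\in K. \tag{2.4}$$

*Proof.* Each function $t-g_j\ln(t+\gamma)$ is bounded below on $[0,\infty)$ and tends to infinity with $t$. Hence $ACu$ and $Bu$ are bounded along a minimizing sequence. So is $Cu\ge0$, because $A$ is nonnegative and has no zero column. The range of a linear map is closed, so a subsequence of $(Cu,Bu)$ converges to some $(Cu^*,Bu^*)$. Then $u^*\in K$, and $u^*$ is a solution because $J$ is a continuous function of $(Cu,Bu)$.

For $u\in K$ and $0<t\le1$, minimality and the convexity of $\Phi$ give

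$$0\le\Psi\big(u^*+t(u-u^*)\big)-\Psi(u^*)+t\big(\Phi(Bu)-\Phi(Bu^*)\big).$$

Dividing by $t$ and letting $t\to0$ yields (2.4). □

## 3. Fixed-point Algorithm

The algorithm of [15] uses the proximity operators of the indicator function of $K$ and of the conjugate of $\Phi$. By (2.2), this conjugate is the indicator function of $D$, so both operators are projections.

Let $\Pi_X^T$ denote the projection onto a closed convex set $X$ in the norm $\|\cdot\|_T$. The point $x^+=\Pi^T_X(x)$ satisfies

$$\langle T(x^+-x),x^+-y\rangle\le0\quad\text{for all }y\in X. \tag{3.1}$$

For positive definite symmetric matrices $P$ and $Q$, the scheme [15, (4.11)] reads

$$\begin{cases}
b^{k+1}=\Pi_D^Q\big(b^k+Q^{-1}Bu^k\big),\\[2pt]
u^{k+1}=\Pi_K^P\big(u^k-P^{-1}\big(\nabla\Psi(u^k)+B^\top(2b^{k+1}-b^k)\big)\big).
\end{cases} \tag{3.2}$$

The matrices chosen in [15, (4.10)] are

$$Q=\operatorname{diag}(\mu_1^{-1}I,\mu_2^{-1}I),\qquad P=\operatorname{diag}(\beta_1^{-1}S_1^{-1},\beta_2^{-1}S_2^{-1}), \tag{3.3}$$

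where $\mu_i,\beta_i>0$ and the $S_i$ are positive definite diagonal matrices.

**Algorithm 3.1** ([15, Algorithm 4.2]). Choose $(b^0,u^0)$ and an integer $l\ge1$. For $k=0,1,\dots$, perform (3.2)–(3.3) with

$$S_i=\operatorname{diag}\Big(\frac{u_i^{\min\{k,l\}}}{A^\top\mathbf 1}\Big),\qquad i=1,2.$$

The algorithm boxes in [15] display $\operatorname{diag}(S_1,S_2)$ in place of $P$. We follow (3.3), which is the form analyzed there and the only one that involves the parameters $\beta_i$ of the theorem.

We call a run *well defined* if (2.1) can be evaluated at $u^0$ and the matrices $S_i$ are positive definite. Both properties are presupposed in [15]. From index $l$ on, such a run lies in

$$Z:=D\times K$$

and follows (3.2) with fixed $P$ and $Q$. It is therefore enough to study (3.2) with fixed matrices and a starting point in $Z$.

## 4. Convergence Analysis

We write $v=(b,u)$ and $v^k=(b^k,u^k)$, and we set

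$$L:=\frac{\|H^\top\operatorname{diag}(g)H\|}{\gamma^2},\qquad
M:=\begin{pmatrix}Q&B\\B^\top&P\end{pmatrix},\qquad
\widetilde M:=M-\begin{pmatrix}0&0\\0&\frac L2I\end{pmatrix}.$$

We begin with the estimate needed for the gradient.

**Lemma 4.1.** *For all $u,u',u''\in K$,*

$$\langle\nabla\Psi(u')-\nabla\Psi(u),u''-u\rangle\ge-\tfrac L4\|u''-u'\|^2.$$

*Proof.* By (2.1), $\nabla\Psi(u')-\nabla\Psi(u)=W(u'-u)$, where

$$W:=H^\top\operatorname{diag}\left(\frac{g_j}{((Hu)_j+\gamma)((Hu')_j+\gamma)}\right)H.$$

Since $Hu,Hu'\ge0$, we have $0\preceq W\preceq LI$. With $x:=u'-u$ and $y:=u''-u$, it follows that

$$4\langle Wx,y\rangle=\langle W(x+y),x+y\rangle-\langle W(x-y),x-y\rangle\ge-L\|x-y\|^2.\qquad\square$$

For $v=(b,u)$ and $v'=(b',u')$ in $Z$, define

$$G(v,v'):=\langle\nabla\Psi(u),u'-u\rangle+\langle b,Bu'\rangle-\langle b',Bu\rangle.$$

This function is affine in $v'$. The next lemma holds at every test point of $Z$, whether or not it is a solution.

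**Lemma 4.2.** *Let $\widetilde M$ be positive definite, and let $\{v^k\}$ be generated by (3.2) from $v^0\in Z$. Put $\delta^k:=v^{k+1}-v^k$. Then, for every $v\in Z$,*

$$\langle M\delta^k,v^{k+1}-v\rangle+\langle\nabla\Psi(u^k),u^{k+1}-u\rangle+\langle b,Bu^{k+1}\rangle-\langle b^{k+1},Bu\rangle\le0, \tag{4.1}$$

$$\|v^{k+1}-v\|_M^2+\|\delta^k\|_{\widetilde M}^2+2G(v,v^{k+1})\le\|v^k-v\|_M^2. \tag{4.2}$$

*Proof.* Inequality (3.1), applied to the two lines of (3.2), gives

$$\langle Q(b^{k+1}-b^k)-Bu^k,\;b^{k+1}-b\rangle\le0,$$

$$\langle P(u^{k+1}-u^k)+\nabla\Psi(u^k)+B^\top(2b^{k+1}-b^k),\;u^{k+1}-u\rangle\le0.$$

The two left-hand vectors are the components of $M\delta^k+\big(-Bu^{k+1},\,\nabla\Psi(u^k)+B^\top b^{k+1}\big)$. Adding the inequalities therefore gives (4.1).

The matrix $M\succeq\widetilde M$ is positive definite, and the first term of (4.1) equals

$$\tfrac12\big(\|v^{k+1}-v\|_M^2+\|\delta^k\|_M^2-\|v^k-v\|_M^2\big).$$

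By Lemma 4.1, the other terms add up to at least $G(v,v^{k+1})-\frac L4\|u^{k+1}-u^k\|^2$. This proves (4.2). □

We can now prove convergence.

**Theorem 4.1.** *If $\widetilde M$ is positive definite, then for every $v^0\in Z$ the sequence generated by (3.2) converges to a point $(\hat b,\hat u)$, and $\hat u$ solves (2.3).*

*Proof.* Fix $n\ge1$ and let $\bar v=(\bar b,\bar u)\in Z$ be the mean of $v^1,\dots,v^n$. By (2.2), there is $b\in D$ with $\langle b,B\bar u\rangle=\Phi(B\bar u)$. Take $v:=(b,u^*)$, with $u^*$ from Lemma 2.1. Since $\langle\bar b,Bu^*\rangle\le\Phi(Bu^*)$, inequality (2.4) gives

$$\sum_{k=0}^{n-1}G(v,v^{k+1})=nG(v,\bar v)\ge0.$$

Summing (4.2), we obtain

$$\|v^n-v\|_M^2+\sum_{k=0}^{n-1}\|\delta^k\|_{\widetilde M}^2\le\|v^0-v\|_M^2.$$

The point $v$ depends on $n$, but it stays in the compact set $D\times\{u^*\}$. Hence $\{v^k\}$ is bounded and $\delta^k\to0$.

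Let $\hat v=(\hat b,\hat u)\in Z$ be a cluster point. Passing to the limit in (4.1) along a subsequence that converges to $\hat v$ yields

$$G(\hat v,v)\ge0\quad\text{for all }v\in Z. \tag{4.3}$$

Thus (4.2), tested at $\hat v$, shows that $\|v^k-\hat v\|_M$ is nonincreasing. It tends to zero along a subsequence, so $v^k\to\hat v$.

Finally, choose $b\in D$ with $\langle b,B\hat u\rangle=\Phi(B\hat u)$. For every $u\in K$, (4.3), (2.2) and the convexity of $\Psi$ give

$$0\le G\big(\hat v,(b,u)\big)\le J(u)-J(\hat u).\qquad\square$$

The last step is to express the hypothesis on $\widetilde M$ through the parameters. For a constant $\Lambda\ge0$ and some $\varepsilon\in(0,1)$, consider the conditions

$$2\Lambda\beta_i\|S_i\|<1-\varepsilon,\qquad \mu_i\beta_i\|B_i\|^2\|S_i\|<\varepsilon,\qquad i=1,2, \tag{4.4}$$

where $S_1,S_2$ are the frozen preconditioners. The hypotheses of [15, Theorem 5.2] are exactly (4.4) with $\Lambda$ equal to

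$$\Lambda_0:=\frac{\|AC\|\,\|g\|_\infty}{\gamma^2},$$

which [15, Lemma 5.1] states to be a Lipschitz constant of $\nabla\Psi$ on $\mathbb R^{2d}_+$.

**Theorem 4.2.** *Suppose that (4.4) holds with $\Lambda\ge L/4$. Then, in a well-defined run of Algorithm 3.1 from any initial point, $\{u^k\}$ converges to a solution of (2.3). The requirement $\Lambda\ge L/4$ is met in each of the following cases:*

1. *$\Lambda$ is any Lipschitz constant of $\nabla\Psi$ on $\mathbb R^{2d}_+$;*
2. *$\Lambda=\|AC\|^2\|g\|_\infty/\gamma^2$;*
3. *$\Lambda=\Lambda_0$ and $\|AC\|\le4$.*

*Proof.* Write $b=(b_1,b_2)$. Completing the square gives

$$\langle v,\widetilde Mv\rangle\ge\sum_{i=1}^2\left[\frac{\|b_i+\mu_iB_iu_i\|^2}{\mu_i}+\Big(\frac1{\beta_i\|S_i\|}-\mu_i\|B_i\|^2-\frac L2\Big)\|u_i\|^2\right].$$

The coefficient of $\|u_i\|^2$ is positive, by (4.4) and $L/2\le2\Lambda$. So $\widetilde M$ is positive definite, and Theorem 4.1 applies from index $l$ on.

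In case 1, $\Lambda$ bounds the norm of the Hessian of $\Psi$ in the interior of $\mathbb R^{2d}_+$. By continuity it does so at the origin, where that norm is $L$. Cases 2 and 3 follow from $L\le\|AC\|^2\|g\|_\infty/\gamma^2=\|AC\|\Lambda_0$. □

Case 1 shows that the published theorem holds whenever its Lipschitz constant is valid. Case 2 is the corrected theorem for arbitrary data.

## 5. A Counterexample to the Printed Bound

We show here that the number 4 in case 3 cannot be increased.

**Proposition 5.1.** *Let $\kappa>4$, $l\ge1$ and $\lambda_1,\lambda_2>0$. There are data $A,g,\gamma$, with $\|AC\|=\kappa$ and all column sums of $A$ at most 1, and a well-defined run of Algorithm 3.1 that satisfies (4.4) with $\Lambda=\Lambda_0$, for which the images $Cu^k$ do not converge.*

*Proof.* Take $p=1$, $g=1$, $d\ge\kappa^2/2$ and $A=a\mathbf 1^\top$, where $a:=\kappa/\sqrt{2d}\le1$. Then $\|AC\|=\kappa$. Choose $h\in(2,\kappa/2)$, and then $\gamma\in(0,1)$ so close to 1 that

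$$h<\kappa\gamma^2/2\qquad\text{and}\qquad h(1/\gamma-1)<1.$$

Set $\beta_1=\beta_2=\beta:=h/(h+1-\gamma)\in(0,1)$.

Start from $b^0=0$ and a positive constant vector $u^0$. The matrix $B$ annihilates constant vectors, and the Euclidean projection of $c\mathbf 1$ onto $K$ is $\max\{c,0\}\mathbf 1$. Hence $b^k=0$ and $u^k$ is constant for all $k$. Put $y_k:=ACu^k$ and $j:=\min\{k,l\}$. Step $k$ then uses $S_i=(y_j/\kappa^2)I$ and reads

$$y_{k+1}=\max\Big\{0,\;y_k-\beta y_j\Big(1-\frac1{y_k+\gamma}\Big)\Big\}.$$

For $k<l$, this is the map $y\mapsto(1-\beta)y+\beta y/(y+\gamma)$, which is a bijection of $(0,\infty)$. We may therefore choose $u^0$ so that $y_l=h+1-\gamma$. The run is well defined, and $\beta y_l=h$. The frozen preconditioners satisfy

$$2\Lambda_0\beta\|S_i\|=\frac{2h}{\kappa\gamma^2}<1.$$

So (4.4) holds with $\Lambda=\Lambda_0$ for small $\varepsilon$ and sufficiently small $\mu_1,\mu_2$, which do not affect the run.

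For $k\ge l$, the numbers $x_k:=y_k+\gamma$ obey

$$x_{k+1}=\max\{\gamma,\phi(x_k)\},\qquad \phi(x):=1+(x-1)\Big(1-\frac hx\Big).$$

Since $x_l=h+1$, we have $x_{l+1}=1+h/(h+1)\in(1,2)$. The function $\phi$ is convex on $(0,\infty)$, with

$$\phi(\gamma)=\gamma+h(1/\gamma-1)\in(\gamma,2),\qquad \phi(2)=2-h/2<1.$$

It takes the value 1 only at $x=1$ and at $x=h>2$. Consequently $x_k\in[\gamma,2]\setminus\{1\}$ for all $k>l$.

The only fixed point of $\max\{\gamma,\phi\}$ is 1. If $\{x_k\}$ converged, its limit would thus be 1, and then

$$\frac{|x_{k+1}-1|}{|x_k-1|}\to h-1>1,$$

which is incompatible with $x_k\to1$. Hence $ACu^k$ does not converge, and neither does $Cu^k$. □

## 6. Conclusions

For positive definite preconditioners that are eventually frozen, convergence of the ICTV algorithm follows from the projection inequality, an explicit formula for differences of Poisson gradients, and compactness of the dual set. The theorem of [15] holds for all data once $\|AC\|$ is squared in its step-size bound. In its printed form it holds when $\|AC\|\le4$ and can fail at every larger value. Like that theorem, our results do not cover preconditioners that are updated at every iteration.
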